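# Beyond Instability: Lower Bounds for Enumerating Dominant Sets by Asymmetric Extension

Claude

*Autonomous unpublished manuscript*

## Abstract

Torsello, Rota Bulò and Pelillo enumerate possibly overlapping clusters by adding one strategy to a game for each extracted cluster and running the replicator dynamics again. They show that the remaining clusters stay stable. We show that this cannot be improved to a guarantee that they are found in elementary time, or found at all.

Suppose $n$ objects form a fixed number of disjoint homogeneous clusters of distinct proportions. Started at the barycenter, the method finds the second cluster in time $\Theta(n)$, the third in time $e^{\Theta(n)}$, and each further one at the cost of exactly one more exponential. On bounded-degree inputs with a small separate cluster, and nonzero similarities bounded below elsewhere, a random start needs a tower of exponentials of height $\Omega(n)$ to find that cluster, with probability close to one. If, in addition, the similarities come from a fixed finite set, and the extracted groups lie outside that cluster, overlap only moderately and are not whole components, then with probability close to one the cluster is never found.

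## 1 Introduction

Dominant sets [6] define a cluster as a stable state of a game, and two such clusters may share elements. To list them without removing any object, Torsello, Rota Bulò and Pelillo [8] extend the similarity matrix asymmetrically. The extension destroys the evolutionary stability of the extracted clusters and preserves that of the others. A closely related construction lists maximal cliques [7]. The guarantee is local, and leaves open whether the dynamics reaches a remaining cluster and how long it takes.

Slow game dynamics are known in other settings. Anagnostides et al. [1] construct $m\times m$ potential games in which multiplicative weights need $2^{\Omega(m\log m)}$ steps to reach an approximate Nash equilibrium. They also give multi-player games with a doubly exponential bound for fictitious play. Andrade et al. [2] simulate Turing machines with replicator dynamics. These games are all built for the purpose. Sojourn times are known to grow geometrically near attracting cycles of hyperbolic saddles [3], and much faster when the cycle contains a saddle-node, as in the example studied by Kleptsyn [5]. A degeneracy of the latter kind drives our bounds. We know of no earlier lower bound for the method of [8].

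In this paper we show that the extension turns the easiest clustering problems into non-elementary ones. Each added strategy merely ties with its cluster, so if its relative weight is $\rho$, it needs time about $1/\rho$ to displace that cluster. Meanwhile the other added strategies fall behind their own clusters by a factor exponential in $1/\rho$.

Section 3 treats disjoint homogeneous clusters, started at the barycenter. It determines the exact height of the resulting tower, and proves the same lower bound for the usual discrete-time iteration. Section 4 treats random starts on sparse inputs with a small separate cluster, where the other groups may overlap. There we prove a tower bound of linear height, an exponential bound for variants that remove the tie, and, under conditions on the similarities and overlaps, failure for all time.

## 2 The enumeration framework

Let $A=(a_{uv})$ be a symmetric nonnegative matrix with zero diagonal on a set $V$ of $n$ objects, scaled so that its largest entry is $1$. Its *graph* joins $u$ and $v$ when $a_{uv}>0$. The evolutionarily stable strategies (ESSs) of $A$ are the strict local maximizers of $x^TAx$ on the simplex [4]. Following [8], we identify dominant sets with their supports.

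If an ESS $x^*$ has support $S$, then $(Ax^*)_u$ is constant on $S$, and $x^TAx$ is strictly concave on the face spanned by $S$. Hence $x^*$ is the only local maximizer on that face. Concavity along the edges of the face shows that $S$ is a clique of the graph.

Let $\Sigma$ be a family of dominant sets and let $\alpha>1$. The $\Sigma$-*extension* $B$ has one new strategy for each $S\in\Sigma$. We write a state as $z=(x,q)$, and put $x(X)=\sum_{u\in X}x_u$ and $Q=\sum_S q_S$. The payoffs are

$$(Bz)_u=(Ax)_u+\alpha\sum_{S\not\ni u}q_S,\qquad (Bz)_S=\frac1{|S|}\sum_{u,v\in S}a_{uv}x_v+q_S+\gamma(Q-q_S).$$

The extension of [8] has $\gamma=0$. Here we read the entry $\alpha$ in its definition as applying to rows of original objects, which makes the cases of that definition disjoint. Applying it also between distinct new strategies would give $\gamma=\alpha$. Section 3 covers that reading too when the similarity between clusters is positive.

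Theorem 1 of [8] states that $x$ is an ESS of $A$ not yet extracted if and only if $(x,0)$ is an ESS of $B$. The next cluster is sought with the replicator equations

$$\dot z_i=z_i\big((Bz)_i-z^TBz\big),\tag{1}$$

whose usual discrete counterpart [6] is

$$z_i\leftarrow z_i\,(Bz)_i/z^TBz.\tag{2}$$

Under (1), the derivative of $\log(z_i/z_j)$ is $(Bz)_i-(Bz)_j$. We say that a run *locates* a set $C$ when $x(C)\ge2/3$. We write $\exp_j$ for the $j$-fold iterated exponential, with $\exp_0(s)=s$, and put $\mathrm{tow}(j)=\exp_j(1)$.

## 3 Enumerating Disjoint Groups

Fix $\alpha>1$, $b\in[0,1)$ and $\gamma\in[0,\alpha]$, with $b>0$ or $\gamma=0$. Fix also proportions $\lambda_1>\dots>\lambda_k>0$. Divide the objects into clusters $C_1,\dots,C_k$ of sizes $n_i=(\lambda_i+o(1))n$. Distinct objects have similarity $1$ within a cluster and $b$ across clusters. In this section $n$ is large, and constants depend only on the fixed parameters.

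Put $p_i=x(C_i)$ and $\kappa_i=1-b-1/n_i>0$. On the original simplex, $x^TAx=b+(1-b)\sum p_i^2-\sum x_u^2$. A local maximizer is therefore uniform on each cluster. It then locally maximizes the strictly convex function $\sum\kappa_ip_i^2$, so it lies on one cluster. Conversely, against the barycenter of $C_i$ an outsider earns $b<1-1/n_i$. Thus the dominant sets are exactly the clusters.

**Theorem 1** *Let $\Sigma=\{C_1,\dots,C_m\}$ with $0\le m<k$, and start (1) at the barycenter of the extended simplex. For large $n$ the run converges to the barycenter of $C_{m+1}$. If $m\ge1$, it first locates $C_{m+1}$ at time $\exp_{m-1}(\Theta(n))$.*

By symmetry, $x$ stays uniform on each cluster. Let $q_i$ be the weight of the strategy added for $C_i$, with $q_i=0$ for $i>m$. Put $P=\sum p_i$ and

$$r_i=\kappa_ip_i,\qquad \rho_i=q_i/r_i,\qquad f_i=b(P-p_i)+(\alpha-\gamma)(Q-q_i)\ge0 .$$

An object of $C_i$ and the strategy added for $C_i$ earn, respectively,

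$$\pi_i=bP+\alpha Q+r_i-\alpha q_i\qquad\text{and}\qquad \pi_i+q_i-f_i.\tag{3}$$

For $i\le m$ we have $\rho_i(0)=1/(\kappa_in_i)=\Theta(1/n)$.

*Proof.* Drop the common term $bP+\alpha Q$ and the normalization. That is, from the same initial point solve

$$p_i'=p_i(r_i-\alpha q_i),\qquad q_i'=q_i\big(r_i-(\alpha-1)q_i-f_i\big)$$

in a new time $\tau$. Since payoffs are linear, $(p,q)/(P+Q)$ solves (1) in the time $t=\int(P+Q)\,d\tau$. With $y_i=1/r_i$ we get

$$y_i'=\alpha\rho_i-1,\qquad \rho_i'=\rho_i(q_i-f_i).\tag{4}$$

The numbers $\tau_i=y_i(0)$ tend to $\omega_i=1/((1-b)\lambda_i)$, and $\omega_1<\dots<\omega_k$. Put $s_0=0$, $s_j=(\omega_j+\omega_{j+1})/2$ and $L=\omega_k+1$. Two observations hold as long as the solution exists.

*Waiting clusters.* For $\tau\le s_{i-1}$ we have $y_i\ge\tau_i-\tau=\Omega(1)$. If $i\le m$, then $(1/\rho_i)'\ge-1/y_i$, so $\rho_i=O(1/n)$. Hence, for every $i$ and $\tau\le s_{i-1}$, we have $y_i=\tau_i-\tau+O(1/n)$ and $p_i,q_i=O(1)$.

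*Retired clusters.* Say that cluster $i$ *retires* if $y_i(s_i)\ge L+1$ and $q_i(s_i)=O(1)$. Then $y_i\ge1$ and $q_i'\le q_i$ on $[s_i,L]$, so $p_i,q_i=O(1)$ there.

For $1\le j\le m$ let $\delta_j=\rho_j(s_{j-1})$, which is $O(1/n)$. We show by induction that the solution exists on $[s_{j-1},s_j]$, that cluster $j$ retires, and that

$$\int_{s_{j-1}}^{s_j}p_j\,d\tau=\Theta(1/\delta_j),\qquad \int_{s_{j-1}}^{s_j}q_j\,d\tau=\Theta(1/\delta_j).\tag{5}$$

On this interval every other cluster is waiting or retired, so $f_j=O(1)$. Drop the index $j$, and let $Y$ and $Z$ be the integrals of $r$ and $q$ from $s_{j-1}$. By (4), $\rho=\Theta(\delta e^Z)$. Also $Y'=Z'/\rho$ and $q=\Theta(\delta e^{Y-(\alpha-1)Z})$. Therefore

$$Y=\Theta\big((1-e^{-Z})/\delta\big),\qquad \big(e^{(\alpha-1)Z}\big)'=\Theta(\delta e^Y).\tag{6}$$

The first relation gives $Y=O(1/\delta)$, and the second then gives $Z=O(1/\delta)$. Since $p$ and $q$ grow by at most the factor $e^Y$, the solution exists up to $s_j$.

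Let $s'<s''$ divide $[\omega_j,s_j]$ into three equal parts. If $Z(s')\le1$, then $\rho=O(1/n)$ up to $s'$. This would give $y(s')=\tau_j-s'+O(1/n)<0$, which is impossible. So $Y=\Omega(1/\delta)$ from $s'$ on. Integrating the second relation of (6) over $[s',s'']$ gives $Z(s'')=\Omega(1/\delta)$, which proves (5).

On $[s'',s_j]$ we now have $\rho\ge\delta e^{\Omega(1/\delta)}$, which tends to infinity with $n$. By (4), $y(s_j)\ge L+1$. Moreover $(1/q)'\ge\alpha-1-1/\rho\ge(\alpha-1)/2$ on this interval, so $q(s_j)=O(1)$. Cluster $j$ retires, and the induction is complete.

By (5), $t(s_j)=\Theta(\sum_{i\le j}1/\delta_i)$. Since $b+\alpha-\gamma>0$, (4) and (5) give, for $1\le j<m$,

$$\log\frac1{\delta_{j+1}}=\log n+O(1)+\int_0^{s_j}f_{j+1}\,d\tau=\Theta\Big(\sum_{i\le j}\frac1{\delta_i}\Big).$$

As $1/\delta_1=\Theta(n)$, both $1/\delta_m$ and $t(s_m)$ are $\exp_{m-1}(\Theta(n))$ when $m\ge1$.

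On $[s_m,\tau_{m+1})$ we have $r_{m+1}=1/(\tau_{m+1}-\tau)$, while all the other $p_i$ and all the $q_i$ are $O(1)$. So $t\to\infty$, the run converges to the barycenter of $C_{m+1}$, and it locates this cluster by time $t(s_m)+O(1)$.

Finally, let $m\ge1$. When $C_{m+1}$ is located, $p_{m+1}\ge2p_m$, and so $y_m>y_{m+1}$. By (4) this requires $\alpha\int\rho_m\,d\tau>\tau_{m+1}-\tau_m$. Hence $\rho_m=\Omega(1)$ at some earlier moment, necessarily after $s_{m-1}$. In the original time, $1/\rho_m$ decreases at rate at most $r_m/(P+Q)\le1$. So at least $1/\delta_m-O(1)$ time has passed. ∎

The iteration (2) can change weights by arbitrarily large factors in one step, but it obeys the same lower bound.

**Theorem 2** *In the setting of Theorem 1, with $m\ge1$, the iteration (2) needs at least $\exp_{m-1}(\Omega(n))$ steps to locate any cluster outside $\Sigma$.*

*Proof.* Choose constants $\eta>0$ and $\theta\in(0,1)$ such that $r_{i+1}(0)\le(1-2\eta)r_i(0)$ for all $i<k$ and $\alpha\theta\le\eta$. If $b>0$, require also $\theta\le b/2$. For large $n$, all $\rho_j(0)<\theta$. For $1\le j\le m$ let $t_j\le\infty$ be the first step with $\rho_j\ge\theta$. Put $t_0=0$ and

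$$\delta_j=\rho_j(t_{j-1}),\qquad g_j=r_j/\pi_j\le1,\qquad G_j(t)=\sum_{t'<t}g_j(t').$$

Let $i>j$. If $\rho_j<\theta$ and $r_i\le(1-2\eta)r_j$, then (3) gives $\pi_j-\pi_i\ge\eta r_j$. By induction on $t$,

$$r_i/r_j\le(1-2\eta)e^{-\eta G_j(t)}\qquad\text{for } t\le t_j.\tag{7}$$

In particular, no cluster outside $\Sigma$ is located up to step $t_m$.

One step multiplies $\rho_j$ by $1+(q_j-f_j)/\pi_j\le1+\rho_jg_j$, so it decreases $1/\rho_j$ by at most $g_j$. Hence, if $t_{j-1}\le t_j<\infty$,

$$t_j\ge G_j(t_j)\ge1/\delta_j-1/\theta.\tag{8}$$

For $j<m$ we claim that $\rho_{j+1}$ does not increase up to step $t_j$, and that $\delta_{j+1}=O(e^{-\Omega(G_j(t_j))})$ if $t_j<\infty$.

Suppose first that $b>0$. While $t<t_j$ and $\rho_{j+1}<\theta$, we have $f_{j+1}-q_{j+1}\ge br_j/2$ and $\pi_{j+1}\le\pi_j$. Each step thus multiplies $\rho_{j+1}$ by at most $1-bg_j/2$, and the claim follows.

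Suppose next that $b=\gamma=0$. The strategy added for $C_i$ then earns $r_i+q_i$. By (7) and induction, $q_{j+1}\le q_j$ up to step $t_j$. So $f_{j+1}\ge\alpha q_j\ge q_{j+1}$, and $\rho_{j+1}$ does not increase. At step $t_j-1$ we have $1/\rho_j\le1+1/\theta$, and $\rho_{j+1}$ is multiplied by

$$\frac{r_{j+1}+q_{j+1}}{\pi_{j+1}}\le\frac{2r_{j+1}}{\alpha q_j}\le\frac2\alpha\Big(1+\frac1\theta\Big)e^{-\eta(G_j(t_j)-1)}.\tag{9}$$

This proves the claim.

It follows that $t_1\le\dots\le t_m$. If $t_m=\infty$ we are done. Otherwise the claim and (8) give $1/\delta_{j+1}\ge e^{\Omega(1/\delta_j)}$. The theorem follows from $1/\delta_1=\Theta(n)$ and (8) with $j=m$. ∎

The effect appears at small sizes. Take four disjoint cliques of sizes $161$, $81$, $41$ and $21$, with $b=\gamma=0$ and $\alpha=2$. The proof applies with $\eta=1/4$ and $\theta=1/8$. Then $1/\delta_1=160$, and (8) and (9) give

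$$\delta_{j+1}\le9\rho_{j+1}(0)\,e^{-(1/\delta_j-9)/4}.$$

In exact arithmetic, the third clique therefore needs more than $10^{17}$ iterations, and the fourth more than $10^{10^{16}}$.

## 4 Enumerating Overlapping Groups

We now allow overlaps and random starts. Throughout this section $\gamma=0$, and runs follow (1). Fix $\alpha>1$, $a\in(0,1]$ and an integer $d$. A *sparse input* is a matrix $A$, together with a connected component $C$ of its graph, such that:

- every object has between $1$ and $d$ neighbors;
- $|C|\le d$;
- all nonzero similarities outside $C$ are at least $a$.

We call $C$ *faint* if the similarities inside it are at most $1/n$.

**Theorem 3** *For every $\varepsilon>0$ there is $c>0$ such that the following holds for all large $n$, every sparse input and every $\Sigma$. With probability at least $1-\varepsilon$, a run started uniformly at random in the extended simplex has $x(C)\le1/3$ up to time $\mathrm{tow}(\lfloor cn\rfloor)$. If $C$ is faint, the probability is at least $1-e^{-cn}$.*

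In the faint case, a union bound shows that even $e^{cn/2}$ random restarts of this length are unlikely to help.

One might try to repair the method by giving each new strategy a strict advantage over its cluster. This cannot make it polynomial.

**Theorem 4** *Fix $M\ge0$ and $0\le\beta'<\alpha$. Replace the row of each $S\in\Sigma$ by any row whose entries are at most $M$ on $S$, at most $0$ on $V\setminus S$, and at most $\beta'$ on the new strategies. Then Theorem 3 holds with $e^{cn}$ in place of the tower.*

For the original extension, contact between the groups turns the delay into failure.

**Theorem 5** *In Theorem 3, suppose in addition that:*

*(i) the similarities outside $C$ belong to a fixed finite set;*

*(ii) no set of $\Sigma$ meets $C$ or is a whole connected component;*

*(iii) $|S\cap S'|<(1-1/\alpha)|S|$ for all distinct $S,S'\in\Sigma$.*

*Then, with probabilities as in Theorem 3, $x(C)\le1/3$ at all times and $x(C)\to0$.*

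Condition (iii) is automatic when $\alpha>d+1$, since dominant sets are never nested.

For an example with any $\alpha>1$, fix an integer $s\ge3$ with $s>\alpha/(\alpha-1)$. Take a long ring of unweighted $s$-cliques in which consecutive cliques share one object, and add a separate $s$-clique $C$. The dominant sets are exactly these cliques. Once the ring has been extracted, $C$ is the only dominant set left, and it is as large and as cohesive as the others. Yet its weight tends to zero with probability tending to one.

We prove the three theorems together. For $S\in\Sigma$ put

$$\rho_S=q_S\Big/\Big(\prod_{u\in S}x_u\Big)^{1/|S|}.$$

Subtracting the average payoff of the members of $S$ from the payoff of $S$ gives

$$\frac{d}{dt}\log\rho_S\le q_S-\alpha\sum_{S'\in\Sigma}\frac{|S\setminus S'|}{|S|}\,q_{S'},\qquad\text{and hence}\qquad \frac d{dt}\frac1{\rho_S}\ge-x(S).\tag{10}$$

Let $Z(t)=\int_0^tQ\le t$ and $I(t)=\int_0^tx(C)$. Let $w\in(0,1]$ be an upper bound on the similarities inside $C$. Given an interior starting point, call an edge $e=\{u,v\}$ outside $C$ *heavy* if, at time $0$,

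$$a\sqrt{x_ux_v}\ge4w\,x(C),\qquad \rho_S\le1\ \text{ for all }S\in\Sigma\text{ meeting }e.$$

**Lemma 1** *Suppose there are $k\ge1/w$ heavy edges at pairwise distance at least $4$, with $k$ large. Then $x(C)\le1/3$ and $I\le2/w$ up to time $\mathrm{tow}(\lceil k/2\rceil-j_0)$, where $j_0$ depends only on $\alpha$, $a$ and $d$. For the matrices of Theorem 4 the same holds up to time $e^{\Omega(k)}$.*

*Proof.* For a heavy edge $e=\{u,v\}$ put

$$h_e=(Ax)_u+(Ax)_v,\qquad Q_e=\sum_{S\cap e\neq\emptyset}q_S,$$

and let $H_e$ and $Z_e$ be their integrals from $0$. At most $\mu=2^{d+1}$ sets of $\Sigma$ meet $e$. Every member of such a set $S$ is adjacent to $u$ or to $v$. Hence

$$h_e\ge a\,x(S),\qquad h_e\ge2a\sqrt{x_ux_v}.\tag{11}$$

Let $\sigma_e\le\infty$ be the first time at which

$$\alpha Z_e-H_e/8=\log2.\tag{12}$$

*Before $\sigma_e$.* Put $\psi=w\,x(C)/(a\sqrt{x_ux_v})$. Then $\psi(0)\le1/4$ and $w\,x(C)\le\psi h_e/2$. Objects of $C$ earn at most $w\,x(C)+\alpha Q$, while $u$ and $v$ earn on average at least $h_e/2+\alpha Q-\alpha Q_e$. So, while $\psi\le1/2$,

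$$\frac d{dt}\log\psi\le\alpha Q_e-h_e/4.$$

By integration and continuity, $\psi\le\frac12e^{-H_e/8}$ up to time $\sigma_e$. Consequently

$$x_u+x_v\ge4w\,x(C),\qquad wI\le\tfrac14\int h_ee^{-H_e/8}\le2\qquad\text{for } t\le\sigma_e.\tag{13}$$

*At $\sigma_e$.* If $\sigma_e$ is finite, the left side of (12) has nonnegative derivative there, so $Q_e\ge h_e/(8\alpha)$. By (11), some $S_e\in\Sigma$ meeting $e$ has

$$\rho_{S_e}(\sigma_e)\ge\theta:=a/(8\alpha\mu).\tag{14}$$

Number the $k$ edges so that $\sigma_1\le\dots\le\sigma_k$. Up to time $\sigma_{\lceil k/2\rceil}$, (13) holds for at least $k/2$ disjoint edges. Their total weight is then at least $2kw\,x(C)\ge2x(C)$, so $x(C)\le1/3$. It remains to bound the $\sigma_j$ from below, and we need only consider the finite ones.

Let $N_j$ be the set of objects within distance $1$ of $e_j$. It contains $S_j=S_{e_j}$, and no clique meets two of the $N_j$. Let $W_j$ be the integral over $[0,\sigma_j]$ of the sum of the $q_S$ with $S$ meeting $N_j$. By (12),

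$$\alpha W_j\ge\log2+H_{e_j}(\sigma_j)/8,\qquad Z(\sigma_j)\ge W_1+\dots+W_j.\tag{15}$$

*The original extension.* Every set of $\Sigma$ is disjoint from $S_j$ or from $S_{j+1}$. By (10),

$$\frac d{dt}\log(\rho_{S_j}\rho_{S_{j+1}})\le q_{S_j}+q_{S_{j+1}}-\alpha Q\le-(\alpha-1)Q.$$

Together with (14), this gives $1/\rho_{S_{j+1}}\ge\theta e^{(\alpha-1)Z(\sigma_j)}$ at time $\sigma_j$. At time $\sigma_{j+1}$ the same quantity is at most $1/\theta$. So (10), (11) and (15) yield

$$\theta e^{(\alpha-1)Z(\sigma_j)}-\frac1\theta\le\int_0^{\sigma_{j+1}}x(S_{j+1})\le\frac{8\alpha}a\,Z(\sigma_{j+1}).$$

Let $c_0=\min\{1,(\alpha-1)/2\}$. By (15), $Z(\sigma_j)\ge j(\log2)/\alpha$. Hence there is a constant $j_0$ such that, for $j\ge j_0$,

$$c_0Z(\sigma_j)\ge1,\qquad c_0Z(\sigma_{j+1})\ge e^{c_0Z(\sigma_j)}.$$

Therefore $\sigma_j\ge Z(\sigma_j)\ge\mathrm{tow}(j-j_0)$.

*The matrices of Theorem 4.* Relations (11)–(15) do not use the rows of the new strategies. In place of (10) we have

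$$\frac d{dt}\log\rho_S\le M\,x(S)-(\alpha-\beta')Q+\alpha\sum_{S'\cap S\ne\emptyset}q_{S'}.$$

Integrate this for $S=S_j$ up to $\sigma_j$. By (11), (14) and (15),

$$(\alpha-\beta')Z(\sigma_j)\le\log(1/\theta)+\alpha(1+8M/a)W_j=O(W_j).$$

Thus $W_j=\Omega(W_1+\dots+W_{j-1})$. The partial sums grow geometrically, and $\sigma_j\ge Z(\sigma_j)\ge e^{\Omega(j)}$ for large $j$. ∎

*Proof of Theorems 3 and 4.* A uniform starting point is obtained by normalizing independent standard exponential variables $\xi_i$, one for each strategy. Greedily choose $\Omega(n)$ edges outside $C$ at pairwise distance at least $4$. Given a constant $L>0$, call a chosen edge *good* if $\xi_u\ge L$ for all $u$ within distance $1$ of it, and $\xi_S\le L$ for all $S\in\Sigma$ meeting it.

These events are independent, and each has probability at least $e^{-2dL}(1-e^{-L})^\mu$. By the Chernoff bound there is $c_L\in(0,1)$ such that, with probability $1-e^{-\Omega(n)}$, at least $k=\lceil c_Ln\rceil$ edges are good. All good edges are heavy provided that

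$$\sum_{u\in C}\xi_u\le aL/(4w).\tag{16}$$

In general, take $w=1$, and take $L$ so large that (16) fails with probability at most $\varepsilon/2$. If $C$ is faint, take $L=1$ and $w=1/k\ge1/n$. Then (16) fails with probability $e^{-\Omega(n)}$. In both cases Lemma 1 applies. ∎

For Theorem 5 we show that a cluster which is neglected for long enough cannot recover.

**Lemma 2** *Assume (i)–(iii), and let $\zeta>0$ be the smallest coordinate of the starting point. There is a constant $c_1>0$, depending only on $\alpha$, $d$ and the finite set in (i), such that at every time $T\ge3$,*

$$x(C)\le(T/\zeta)\exp\big(I(T)-c_1T/n\big).$$

*Proof.* Put $\ell=\log(T/\zeta)+I(T)-\log x(C)\ge1$, with $x(C)$ evaluated at $T$. We must show that $T=O(n\ell)$. There are $O(n)$ strategies and their weights sum to $1$. So it suffices to show that each weight has integral $O(\ell)$ over $[0,T]$. For objects of $C$ this follows from $I(T)\le\ell$. Write $Z_S(t)=\int_0^tq_S$.

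*The objects.* For $u\notin C$,

$$\frac d{dt}\log\frac{x_u}{x(C)}\ge(Ax)_u-\alpha\sum_{S\ni u}q_S-x(C).$$

Integrating, we find that every neighbor $v$ of $u$ satisfies

$$a\int_0^Tx_v\le\ell+\alpha\sum_{S\ni u}Z_S(T).\tag{17}$$

Every object has a neighbor and lies in at most $2^d$ sets. So it remains to show that $Z_S(T)=O(\ell)$ for all $S\in\Sigma$.

*All new strategies but one.* By (iii) and $|S|\le d+1$, there is a constant $\nu>0$ with $\alpha|S\setminus S'|/|S|\ge1+\nu$ for distinct $S,S'\in\Sigma$. By (10),

$$\dot Z_S=q_S\le\rho_S\le\zeta^{-1}e^{Z_S-(1+\nu)Z_{S'}},$$

and likewise with $S$ and $S'$ exchanged. The Lipschitz function $F=\min\{Z_S,Z_{S'}\}$ therefore satisfies $\dot F\le\zeta^{-1}e^{-\nu F}$ almost everywhere. Hence

$$F(T)\le\nu^{-1}\log(1+\nu T/\zeta)=O(\ell).$$

Let $S$ now be a set maximizing $Z_S(T)$. We have shown that $Z_{S'}(T)=O(\ell)$ for every $S'\ne S$.

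*The remaining strategy.* Let $D$ consist of the members of $S$ that have a neighbor outside $S$. By (ii), $D\neq\emptyset$, and by (17), $\int_0^Tx(D)=O(\ell)$. We claim that $R=S\setminus D$ also satisfies $\int_0^Tx(R)=O(\ell)$.

Assume $R\neq\emptyset$. Let $x^*$ be the ESS with support $S$, and let $\lambda$ be its payoff against itself. The maximum of the quadratic form on the proper face spanned by $R$ is $\lambda-\eta$ for some $\eta>0$. By (i), only finitely many submatrices can occur, so $\eta$ is bounded below by a positive constant. Put

$$E=\sum_{u\in S}x^*_u\log x_u-\log x(R).$$

The matrix $A$ is symmetric, and the members of $R$ have all their neighbors in $S$. Hence

$$\sum_{u\in S}x_u^*(Ax)_u\ge\lambda\,x(R),\qquad \sum_{u\in R}\frac{x_u}{x(R)}(Ax)_u\le(\lambda-\eta)\,x(R)+x(D).$$

All members of $S$ receive the same payoff against the strategy $S$, and against each strategy $S'$ disjoint from $S$. Therefore

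$$\dot E\ge\eta\,x(R)-x(D)-\alpha\sum_{S'\ne S,\ S'\cap S\ne\emptyset}q_{S'}.$$

The subtracted terms have integral $O(\ell)$. Also $E(0)\ge\log\zeta$, and $E\le\log T$ whenever $x(R)\ge1/T$. Integrating up to the last time in $[0,T]$ with $x(R)\ge1/T$, if there is one, bounds the integral of $x(R)$ up to that time by $O(\ell)$. The rest of the interval contributes at most $1$. This proves the claim, and so $\int_0^Tx(S)=O(\ell)$.

Finally, $S$ does not meet $C$, so

$$\frac d{dt}\log\frac{q_S}{x(C)}\le x(S)-(\alpha-1)q_S.$$

The logarithm starts at no more than $\log(1/\zeta)$, and it is at least $-\log T$ whenever $q_S\ge1/T$. Integrating up to the last such time, as before, gives $Z_S(T)=O(\ell)$. ∎

*Proof of Theorem 5.* There are $O(n)$ strategies, so $\zeta\ge e^{-n}$ except with probability $O(n^2e^{-n})$. Assume this, together with the event in the proof of Theorem 3. For large $n$, Lemma 1 gives $x(C)\le1/3$ up to time $n^3$, and $I(n^3)\le2n$.

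For $T\ge n^3$, and as long as $I(T)\le2n+1$, Lemma 2 gives

$$x(C)\le Te^{3n+1-c_1T/n}\le e^{-c_1T/(2n)}.$$

For large $n$ the right side is below $1/3$, and its integral over $[n^3,\infty)$ is below $1$. So $I$ never reaches $2n+1$, and the bound holds for all $T\ge n^3$. ∎

## 5 Conclusions

In this paper we showed that the local guarantee of the $\Sigma$-extension does not extend to a guarantee about the search. On disjoint homogeneous clusters of distinct proportions, started at the barycenter, the enumeration is correct, but each cluster after the second costs one more exponential. On the sparse inputs of Theorem 3, a random start typically needs at least a tower of linear height. Under the further conditions of Theorem 5, it typically misses the separate cluster forever. Strengthening the new strategies as in Theorem 4 still leaves an exponential lower bound.

These results concern the exact dynamics. They do not cover implementations that perturb the state during a run, and they do not dispute the experiments of [8]. They show that a polynomial-time guarantee requires a different choice of starting points, different dynamics, or an extension outside the family of Theorem 4.
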